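# Partially Linear Models under Data Combination with Dataset-Specific Regressors

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider a partially linear model and two unlinked datasets, each containing regressors that the other lacks. D'Haultfœuille, Gaillac and Maurel (2025) obtained the sharp identified set when the outcome dataset has no regressor of its own, and left the general case open. We characterize the set in general. When the additional regressors have finite support, we show that moment inequalities with a bounded number of thresholds determine it up to a factor $1+\varepsilon$, uniformly over all distributions. For a binary regressor the inequalities are explicit, and $k$ thresholds give the factor $k/(k-1)$, which is the optimal rate. We also determine exactly which compact sets can be identified sets for the slope on the regressors missing from the outcome dataset.

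## 1 Introduction

This paper determines what can be learned about a regression from two unlinked datasets when each contains regressors missing from the other. A leading example is a study that records an outcome and a treatment, while the confounders come from a survey that records neither.

The model is
$$E(Y\mid X_c,X,W)=f(X_c)+X'\beta_0+W'\delta_0, \tag{1}$$
where one dataset identifies $F_{Y,W,X_c}$ and the other identifies $F_{X,X_c}$. D'Haultfœuille, Gaillac and Maurel (2025, henceforth DGM) solve the case without $W$. Their main theorem says that the identified set of $\beta_0$ is convex and compact and contains the origin. Its radial function is the infimum of a ratio of superquantiles over one scalar. They observe in their Section 2.2 that adding $W$ changes the problem qualitatively, and leave this case open. The difficulty is that the joint distribution of the regressors is then unknown.

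We first extend their characterization to arbitrary $W$. The sharp set is described by moment inequalities indexed by piecewise linear functions, whose kinks we call thresholds. In DGM, one threshold at a time suffices. With $W$, no bounded number of thresholds suffices, even if $W$ is binary.

Our central result is that a bounded number nearly suffices. If $W$ takes $K$ values, a number of thresholds depending only on $K$ and $\varepsilon$ determines the radial function, or its analogue when the set is not star-shaped, up to a factor $1+\varepsilon$. This needs no density, no bounded support and no tail condition beyond finite variances. For binary $W$ we obtain the optimal rate. We also show that the dependence on $K$ cannot be removed.

Finally, we settle what remains of the geometric part of DGM's theorem. A nonempty compact set can be the identified set of $\beta_0$ if and only if it excludes the origin or is star-shaped around it.

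### Related literatures

Bounds on long regressions go back to Cross and Manski (2002). Pacini (2019) and D'Haultfœuille, Gaillac and Maurel (2024) bound best linear predictors, and Hwang (2021) does so in the presence of $W$. Fan, Park, Pass and Shi (2025) and Li (2026) obtain sharp sets for finitely many unconditional moment conditions. These cover the best linear predictor, and so give outer sets for the conditional mean model (1).

The closest work on the underlying coupling problem is Sorokin (2026), on persuasion of an informed receiver. He records a conditional description of feasibility that corresponds to our formula (3). His main result is that, for a state with a positive density, the two natural convex order restrictions characterize feasibility only under interval-partition information. We study which further restrictions are needed, and how many.

Points 1 and 2 of our Theorem 1 use standard tools: Strassen (1965), as in DGM, and a duality of the kind used by Dworczak and Martini (2019). The main new arguments are those for Points 3 and 4, Proposition 1 and Theorem 2. Points 3 and 4 resemble the finiteness principles of smooth interpolation (Fefferman, Israel and Luli, 2016), although we use no result from that literature. Lemma 3 uses the shifting technique of Baker (1994), and is a quantitative instance of fractional fragility (Dvořák, 2016).

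### Organization of the paper

Section 2 states the results, first without and then with common regressors. Section 3 concludes. All proofs are in the Appendix.

## 2 Identification

We write $A_0=A-E(A)$ for a random vector $A$, $x^+=\max(x,0)$, $x^-=(-x)^+$, and $\mathcal S$ for the unit sphere. A function on $\mathbb R$ is *polygonal* if it is continuous and has finitely many affine pieces. For cdfs $F,G$ with mean zero, DGM's ratio is
$$R(F,G)=\inf_{\alpha\in(0,1)}\frac{\int_\alpha^1F^{-1}(t)\,dt}{\int_\alpha^1G^{-1}(t)\,dt},$$
with $R(F,G)=\infty$ if $G$ is degenerate. We set $\sup\emptyset=0$.

### 2.1 Identification without common regressors

#### 2.1.1 A characterization of the identified set

Suppose that $F_{Y,W}$ and $F_X$ are known, with $X\in\mathbb R^p$.

**Assumption 1.** $Y$, $X$ and $W$ have finite second moments, and $E(Y_0\mid X,W)=X_0'\beta_0+W_0'\delta_0$ for some $(\beta_0,\delta_0)$.

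The identified set $\Theta$ consists of all $\theta=(\beta,\delta)$ such that $E(Y_0\mid X,W)=X_0'\beta+W_0'\delta$ under some coupling of $F_{Y,W}$ and $F_X$. Given $\theta$ and $\lambda>0$, let
$$U=Y-E(Y\mid W),\qquad M=X_0'\beta,\qquad m_w=E(Y_0-W_0'\delta\mid W=w),\qquad Z_\lambda=m_W+U/\lambda .$$
Let $\Pi(\theta)$ be the set of couplings of $W$ and $X$ under which $E(M\mid W)=m_W$.

A *test family* is a Borel map $w\mapsto\phi_w$ taking finitely many values, each a convex polygonal function. Its *thresholds* are the points at which some $\phi_w$ has a kink. To each family we attach the inequality
$$E\big[\min_w\phi_w(M)\big]\le E\big[\phi_W(Z_\lambda)\big]. \tag{2}$$
Each side involves only one dataset. Define
$$S_k(\theta)=\sup\{\lambda>0:\ (2)\text{ holds for all families with at most }k\text{ thresholds}\},\qquad S(\theta)=\inf_kS_k(\theta).$$

For binary $W$, some explicit families play a special role. Take $n\ge0$ and $s_0<t_1<s_1<\dots<t_n<s_n$. Let $\sigma_0=1$ and $\sigma_i=\sigma_{i-1}(t_i-s_{i-1})/(s_i-t_i)$. The associated *zigzag* assigns the functions
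$$\sum_{i\text{ odd}}(\sigma_{i-1}+\sigma_i)(x-t_i)^+\qquad\text{and}\qquad x-s_0+\sum_{i\text{ even}}(\sigma_{i-1}+\sigma_i)(x-t_i)^+$$
to the two values of $W$, in either order. Their difference has kinks at the $t_i$ and changes sign at the $s_i$.

**Theorem 1.** *Let Assumption 1 hold.*

1. *We have $\Theta=\{\theta:S(\theta)\ge1\}$ and*
$$S(\theta)=\sup_{\pi\in\Pi(\theta)}\ \operatorname*{ess\,inf}_w\ R\big(F_{U|W=w},F^\pi_{M-m_w|W=w}\big). \tag{3}$$
*The set $\Theta$ is a closed subset of $\Theta^V=\{\theta:\int_0^1(F^{-1}_{X_0'\beta}-F^{-1}_{-W_0'\delta})^2\le V(Y)\}$.*

2. *The set $\Theta$ contains a point $\theta_s=(0,\delta_s)$ if and only if $E(Y_0\mid W)=W_0'\delta_s$. In that case,*
$$\Theta=\{\theta_s+\lambda q:\ q\in\mathcal S,\ \lambda\in\mathbb R,\ 0\le\lambda\le S(\theta_s+q)\}.$$

3. *If $W$ takes two values, (2) holds for all families as soon as it holds for all zigzags. Moreover, for all $\theta$ and $k\ge2$,*
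$$S(\theta)\le S_k(\theta)\le\frac k{k-1}\,S(\theta).$$

4. *There is an absolute constant $C$ such that, if $W$ takes $K$ values, $0<\varepsilon\le1/2$ and $k\ge(K/\varepsilon)^{CK^2}$, then for all $\theta$,*
$$S(\theta)\le S_k(\theta)\le(1+\varepsilon)\,S(\theta).$$

Without $W$, (3) reads $S(\beta)=R(F_{Y_0},F_{X_0'\beta})$, the set $\Theta^V$ is DGM's variance ellipsoid, and (2) is a convex restriction on $\beta$. Points 1 and 2 then give DGM's Theorem 1. In general $\Theta^V$, and hence $\Theta$, is compact unless $X_0'\beta$ and $-W_0'\delta$ have the same law for some $\theta\ne0$. This follows from continuity and homogeneity of the integral defining $\Theta^V$.

To interpret Points 3 and 4, let $\Theta_k=\{\theta:S_k(\theta)\ge1\}$. Membership in $\Theta_k$ involves a search over $k$ thresholds and $K(k+2)$ coefficients, and the violation of (2) is concave in the coefficients. If $W$ is binary or a full set of dummies, Point 2 always applies, and Point 4 gives
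$$\Theta\subset\Theta_k\subset\theta_s+(1+\varepsilon)(\Theta-\theta_s).$$
When $E(Y\mid W)$ is nonlinear, $\Theta_k$ lies between $\Theta$ and the identified set obtained by multiplying the residual $U$ by $1+\varepsilon$.

The proof runs as follows. Point 1 combines a separation argument with Strassen's theorem. For Point 3, we show that a violated family with the fewest kinks can be deformed into a zigzag. A long zigzag is then cut into short ones, at the cost of counting one kink in every $k-1$ twice. With more groups, the $K$ functions may bend at unrelated scales, and cutting the real line no longer works. For Point 4 we therefore divide each function into nearly affine cells. Each cell interacts appreciably with a bounded number of others, and a random partition of the resulting graph produces families with few thresholds.

**Remark 2.1.** Families that do not depend on $w$ require $M$ to be dominated by $Y_0-W_0'\delta$ in the convex order. Families without thresholds require $M$ to dominate $m_W$. These are the two restrictions studied by Sorokin (2026).

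#### 2.1.2 Optimality

The rate $1/k$ in Point 3 cannot be improved, and no bound as in Point 4 holds uniformly in $K$.

**Proposition 1.**

1. *There are a distribution satisfying Assumption 1, with $p=1$ and $W$ binary, and a point $\theta$ such that $S(\theta)=1$ and $S_k(\theta)\ge1+1/(400k)$ for every $k\ge1$.*
2. *For all $k\ge1$ and $A\ge1$, there are a distribution satisfying Assumption 1, with $p=1$ and $K=3k+2$, and a point $\theta$ such that $S_k(\theta)\ge1$ and $S(\theta)<1/A$.*

#### 2.1.3 The possible shapes of the identified set

Let $\mathcal B=\{\beta:(\beta,\delta)\in\Theta\text{ for some }\delta\}$.

**Theorem 2.** *Let $\mathcal C\subset\mathbb R^p$ be nonempty and compact. We have $\mathcal B=\mathcal C$ for some distribution satisfying Assumption 1 if and only if $0\notin\mathcal C$ or $\mathcal C$ is star-shaped around $0$. One can take $Y$ and $X$ bounded, $X$ with a density, and $W$ scalar with all moments finite.*

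Thus $\beta_0$ can be point identified at a nonzero value, which never happens in DGM's baseline model. The identified set can also be a sphere or a Cantor set.

### 2.2 Identification with common regressors

Let $S^x(\theta)$ denote $S(\theta)$ computed from the conditional distributions given $X_c=x$.

**Proposition 2.** *Suppose that (1) holds and that $Y$, $X$ and $W$ have finite second moments. Then $\theta$ belongs to the identified set if and only if $S^x(\theta)\ge1$ for almost all $x$. The corresponding $f$ is $x\mapsto E(Y-W'\delta\mid X_c=x)-E(X\mid X_c=x)'\beta$.*

The constants in Points 3 and 4 of Theorem 1 do not depend on the distribution, so these bounds hold uniformly in $x$.

## 3 Conclusion

We have characterized the sharp identified set when each dataset has regressors of its own. Convexity and the one-dimensional formula of DGM are both lost. When the regressors specific to the outcome dataset have finite support, a problem of bounded dimension still determines the set to any given relative accuracy. Our bound on this dimension is large when $K\ge3$, and we do not know its optimal order. We have not addressed inference.

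## References

Baker, B. (1994). Approximation algorithms for NP-complete problems on planar graphs. *Journal of the ACM* 41.

Cross, P. and C. Manski (2002). Regressions, short and long. *Econometrica* 70.

D'Haultfœuille, X., C. Gaillac and A. Maurel (2024). Linear regressions with combined data. arXiv:2412.04816.

D'Haultfœuille, X., C. Gaillac and A. Maurel (2025). Partially linear models under data combination. *Review of Economic Studies* 92. arXiv:2204.05175.

Dvořák, Z. (2016). Sublinear separators, fragility and subexponential expansion. *European Journal of Combinatorics* 52.

Dworczak, P. and G. Martini (2019). The simple economics of optimal persuasion. *Journal of Political Economy* 127.

Fan, Y., H. Park, B. Pass and X. Shi (2025). Partial identification in moment models with incomplete data: a conditional optimal transport approach. arXiv:2503.16098.

Fefferman, C., A. Israel and G. Luli (2016). Finiteness principles for smooth selection. *Geometric and Functional Analysis* 26.

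Hwang, Y. (2021). Bounding omitted variable bias using auxiliary data. SSRN 3866876.

Kechris, A. (1995). *Classical Descriptive Set Theory*. Springer.

Li, L. (2026). Econometric inference with machine-learned proxies: partial identification via data combination. arXiv:2604.10770.

Pacini, D. (2019). Two-sample least squares projection. *Econometric Reviews* 38.

Shaked, M. and J. G. Shanthikumar (2007). *Stochastic Orders*. Springer.

Sorokin, C. (2026). Two-sided plausibility constraints in persuasion. arXiv:2610.13702.

Strassen, V. (1965). The existence of probability measures with given marginals. *Annals of Mathematical Statistics* 36.

## Appendix: Proofs

### A.1 Preliminaries

For integrable real variables $A,B$ with equal means, the following are equivalent (Strassen, 1965, Theorem 8; Shaked and Shanthikumar, 2007, Section 3.A):

- $E\phi(A)\le E\phi(B)$ for all convex $\phi$;
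- $E(A-t)^+\le E(B-t)^+$ for all $t$;
- $\int_\alpha^1F_A^{-1}\le\int_\alpha^1F_B^{-1}$ for all $\alpha\in(0,1)$;
- $E(B\mid A)=A$ under some coupling.

The function $\kappa\mapsto E\phi_W(m_W+\kappa U)$ is finite and convex, and it is minimal at $0$ by Jensen's inequality. Hence, for $\lambda\in(0,\infty)$, (2) holds for all families with at most $k$ thresholds if and only if $\lambda\le S_k(\theta)$. It holds for all families if and only if $\lambda\le S(\theta)$. By the same convexity, if $a\ge1$, inequality (2) at $\lambda/a$ follows from
$$E\big[\min_w\phi_w(M)\big]\le E\phi_W(m_W)+a\,E\big[\phi_W(Z_\lambda)-\phi_W(m_W)\big]. \tag{4}$$

**Lemma 1.** *Let $W$ take finitely many values, let $Z$ be an integrable variable defined jointly with $W$, and let $\mathcal T\subset\mathbb R$. Then $E\min_w\phi_w(M)\le E\phi_W(Z)$ for all families with thresholds in $\mathcal T$ if and only if some coupling of $W$ and $X$ satisfies $E(M\mid W)=E(Z\mid W)$ and*
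$$E[(M-t)^+\mid W]\le E[(Z-t)^+\mid W]\qquad(t\in\mathcal T). \tag{5}$$

*Proof.* Each $\phi_w$ is an affine function plus a nonnegative combination of the $(x-t)^+$, which gives the "if" part.

For the converse, let $\mathcal A$ be the set of $(a_w)_w$ with $a_w\in L^\infty(F_X)$, $a_w\ge0$ and $\sum_wa_w=1$. It is convex and weak\* compact. We seek $a\in\mathcal A$, to serve as $P(W=w\mid X)$, such that $E[a_w(X)h(M)]$ equals $E[1\{W=w\}h(Z)]$ for $h(x)=1$ and $h(x)=x$, and is at most this quantity for $h(x)=(x-t)^+$, $t\in\mathcal T$.

By compactness we may take $\mathcal T$ finite. If there is no solution, the compact convex set of attainable moment vectors can be strictly separated from the closed convex set of admissible ones. The separating coefficients on the $(x-t)^+$ must be nonnegative. They therefore define a family with
$$E\min_w\phi_w(M)=\min_{a\in\mathcal A}\sum_wE[a_w(X)\phi_w(M)]>E\phi_W(Z).\qquad\square$$

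### A.2 Theorem 1, Points 1 and 2

**1. $\Theta=\{S\ge1\}$.** Let $Z=Z_1=Y_0-W_0'\delta$. If $E(Z\mid X,W)=M$, Jensen's inequality gives $E\phi_W(Z)\ge E\phi_W(M)$, and (2) follows.

Conversely, suppose that (2) holds at $\lambda=1$ for all families. Let $W_n$ be finitely valued functions of $W$ converging to $W$ in $L^2$. Couple $W_n$ and $X$ using Lemma 1 with $\mathcal T=\mathbb R$. Given $(W_n,X)$, draw $Z$ from the martingale kernel that Strassen's theorem provides for that value of $W_n$. Then draw $(Y,W)$ from its conditional law given $(W_n,Z)$. This yields a coupling $\pi_n$ of $F_{Y,W}$ and $F_X$ with $E(Z\mid X,W_n)=M$.

For bounded Lipschitz $h$,
$$\big|E_{\pi_n}[(Z-M)h(X,W)]\big|\le\operatorname{Lip}(h)\,(\|Z\|_2+\|M\|_2)\,\|W-W_n\|_2\to0 .$$
The $\pi_n$ are tight, and $Z-M$ is a continuous function bounded in $L^2(\pi_n)$. Any weak limit is thus a coupling with $E(Z\mid X,W)=M$, so $\theta\in\Theta$.

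**2. Formula (3).** Step 1 used only the moment conditions in Assumption 1. Apply it to the outcome $E(Y\mid W)+U/\lambda$. If $0<\lambda\le S(\theta)$, we obtain a coupling with $E(Z_\lambda\mid X,W)=M$. Given $W=w$, the variable $M-m_w$ is then dominated by $U/\lambda$ in the convex order, for almost all $w$. Equivalently, the essential infimum in (3) is at least $\lambda$. Conversely, such a conditional domination implies (2).

**3. Other properties.** Both sides of (2) are continuous in $\theta$, so $\Theta$ is closed. If $\theta\in\Theta$, some coupling has $E(X_0'\beta+W_0'\delta)^2\le V(Y)$. The quantile coupling minimizes the mean squared distance, so $\theta\in\Theta^V$.

If $\theta_s\in\Theta$, iterated expectations give $E(Y_0\mid W)=W_0'\delta_s$. The independent coupling gives the converse. In that case $M$ and $m_w$ are linear in $\theta-\theta_s$. Rescaling the argument of the test families gives $S_k(\theta_s+\lambda q)=S_k(\theta_s+q)/\lambda$ for $\lambda>0$, and likewise for $S$. Point 2 follows. $\square$

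### A.3 Theorem 1, Point 3

Label the values of $W$ by $0$ and $1$.

**1. Zigzags suffice.** Let $\Gamma$ be the left side of (2) minus its right side. It is continuous in the coefficients and thresholds of the family. Since $EM=EZ_\lambda=0$, adding the same affine function to $\phi_0$ and $\phi_1$ does not change it.

Suppose that $\Gamma>0$ for some family. Choose one with the smallest total number $n$ of kinks, counting those of $\phi_0$ and $\phi_1$ separately. After a small perturbation they lie at distinct points $t_1<\dots<t_n$. Let $g=\phi_1-\phi_0$. If $n=0$, we may perturb $g$ to be nonconstant, and it then changes sign once.

If $n\ge1$, polygonal functions $g$ with kinks among the $t_i$ are parametrized linearly by
$$v=(v_0,\dots,v_{n+1})=\big(-g'(-\infty),\,g(t_1),\dots,g(t_n),\,g'(+\infty)\big).$$
Write $[g'](t)$ for the jump of the slope at $t$. Each $v$ defines the family $\phi_0=\sum_i[g'](t_i)^-(x-t_i)^+$, $\phi_1=\phi_0+g$. Among the $v$ with $\Gamma(v)>0$ and no zero coordinate, choose one with the most sign changes.

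Suppose that $v_iv_{i+1}>0$. Let $v^\tau$ be obtained by multiplying $v_0,\dots,v_i$ by $1+\tau$ and the other coordinates by $1-\tau$. For $|\tau|<1$, the corresponding function has the same sign as $g$ at every point. Let $I$ be the largest open interval in $(-1,1)$ containing $0$ on which no kink vanishes. Since $\min(\phi_0,\phi_1)=\phi_0+\min(g,0)$, the map $\tau\mapsto\Gamma(v^\tau)$ is affine on $I$. It is therefore positive at an endpoint of $I$.

By minimality of $n$, no kink vanishes at that endpoint, which must thus be $\pm1$. Slightly beyond it, $\Gamma(v^\tau)>0$ and $v^\tau$ has one more sign change, a contradiction.

Hence $g$ changes sign on each of its $n+1$ pieces. The family is then a zigzag, up to a positive factor and a common affine function.

**2. Cutting a zigzag.** Let $\lambda\in(0,\infty)$ satisfy $\lambda\le S_k(\theta)$. By Step 1, it suffices to prove (4) with $a=k/(k-1)$ for each zigzag. This is immediate if $n\le k$, so let $n>k$. For $\pi\in\Pi(\theta)$, define
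$$D_w^\pi(t)=E_\pi\big[\{(M-t)^+-(m_w-t)^+\}1\{W=w\}\big],$$
and define $\bar D_w$ in the same way with $Z_\lambda$ in place of $M$. The function $D^\pi_w$ is nonnegative, nondecreasing up to $m_w$ and nonincreasing after it. The sum $D^\pi_0+D_1^\pi$ does not depend on $\pi$. For polygonal $h$,
$$E_\pi[h(M)1\{W=w\}]=P(W=w)h(m_w)+\sum_t[h'](t)D_w^\pi(t). \tag{6}$$

Let $w_i$ be the group whose function has a kink at $t_i$. The size of this kink is $y_i=|g'(s_{i-1})|+|g'(s_i)|$.

Fix a residue modulo $k-1$, and let $i_1<\dots<i_L$ be the indices in $\{1,\dots,n\}$ with that residue. Put $i_0=1$ and $i_{L+1}=n$. By Lemma 1, for $0\le l\le L$ there is $\pi_l\in\Pi(\theta)$ with
$$D^{\pi_l}_{w_i}(t_i)\le\bar D_{w_i}(t_i)\qquad(i_l\le i\le i_{l+1}).$$
For $1\le l\le L$ and $i=i_l$, let $z_l=s_i$ if $t_i\ge m_{w_i}$, and $z_l=s_{i-1}$ otherwise. Put $z_0=-\infty$ and $z_{L+1}=\infty$.

The $z_l$ are nondecreasing, and the finite ones are zeros of $g$. The functions $g_l=g\,1_{(z_l,z_{l+1})}$ are thus polygonal, sum to $g$, and are nonzero on disjoint sets. Therefore
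$$E\min(\phi_0,\phi_1)(M)\le E\phi_0(M)+\sum_lE_{\pi_l}[g_l(M)1\{W=1\}].$$
If $t_i\in(z_l,z_{l+1})$, then $i_l\le i\le i_{l+1}$. By (6), such a kink contributes $y_iD^{\pi_l}_{w_i}(t_i)$ to the right side. The right side is thus at most
$$E\phi_W(m_W)+\sum_{i=1}^ny_i\bar D_{w_i}(t_i)+\sum_{l=1}^Le_l,\qquad e_l=g'(z_l)\big(D_1^{\pi_l}-D_1^{\pi_{l-1}}\big)(z_l).$$

Let $i=i_l$ and $w=w_i$. The slope $g'(s_i)$ is positive if $w=1$ and negative if $w=0$. If $z_l=s_i$, then $m_w\le t_i<z_l$, and
$$e_l=|g'(z_l)|\big(D_w^{\pi_l}-D_w^{\pi_{l-1}}\big)(z_l)\le y_iD_w^{\pi_l}(t_i)\le y_i\bar D_w(t_i).$$
If $z_l=s_{i-1}$, then $z_l<t_i<m_w$, and the same bound holds with $\pi_l$ and $\pi_{l-1}$ exchanged.

Averaging over the $k-1$ residues gives the upper bound $E\phi_W(m_W)+\frac k{k-1}\sum_iy_i\bar D_{w_i}(t_i)$. This is (4). $\square$

### A.4 Theorem 1, Point 4

In this subsection $0<\varepsilon\le1/10$ and $N=2\lceil8/\varepsilon^2\rceil$. We prove three lemmas and then deduce Point 4.

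**Lemma 2.** *Let $f\ge0$ be convex and polygonal, with a zero. There are finitely many consecutive closed intervals $J_v$ (cells), numbered from left to right, that cover each point of $\mathbb R$ at least once and at most three times. There are also supporting lines $T_v$ of $f$, such that:*

(a) *$0\le T_v\le f\le(1+\varepsilon)T_v$ on $J_v$;*

(b) *a supporting line $L$ of $f$ at a point of $J_u$ satisfies $L\le(2/\varepsilon)(1+\varepsilon)^{-|u-v|}f$ on $J_v$;*

(c) *for any affine $L$ and $r>0$, at most $N$ cells $J_v$ contain a point where $L>0$ and $r\le T_v/L\le3r$.*

*Proof.* Let $J_0=\{f=0\}$ and $T_0=0$. If $J_0$ is bounded above, let $x_1=\max J_0$. Given $x_v$, let $T_v$ be the right tangent at $x_v$, and let $J_v=\{x\ge x_v:f(x)\le(1+\varepsilon)T_v(x)\}$. Let $x_{v+1}$ be the right endpoint of this interval, and stop if it is infinite. The process ends because $f$ is polygonal. Proceed symmetrically on the left. This gives (a).

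For $v\ge1$, the affine function $T_{v+1}-(1+\varepsilon)T_v$ is increasing, vanishes at $x_{v+1}$, and is at most $-\varepsilon f(x_v)$ at $x_v$. Also $f(x_{v+1})\ge(1+\varepsilon)f(x_v)$.

For (b), a horizontal supporting line is zero, so by symmetry let $L$ be increasing. Its contact point is then at least $x_1$, and $L\le0$ on $(-\infty,x_1]$. After changing $u$ by at most two, we may assume $u,v\ge1$. Since $(1+\varepsilon)^6\le2$, it suffices to prove
$$L(x)\le\varepsilon^{-1}(1+\varepsilon)^{4-|u-v|}f(x)\qquad(x\in J_v).$$
If $v>u$, then $L(x)\le T_{u+1}(x)\le(1+\varepsilon)^{u+1-v}T_v(x)$, which suffices. If $v\le u$, the claim follows from $L\le f$ unless $\varepsilon(1+\varepsilon)^{u-v-4}>1$. In that remaining case $x\le x_{v+1}\le x_{u-2}$, and
$$L(x)\le T_{u-1}(x)\le(1+\varepsilon)T_{u-2}(x)-\varepsilon f(x_{u-2})\le\big[1+\varepsilon-\varepsilon(1+\varepsilon)^{u-v-3}\big]f(x)\le0 .$$

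For (c), suppose that $N+1$ cells contain such a point. At these points $0<rL\le f\le4rL$. Take a supporting line at the middle one. By (b), it is below $f/4\le rL$, strictly, at the first and last points. It is then strictly below $rL$ at the middle point, a contradiction. $\square$

**Lemma 3.** *Let $G$ be a finite graph of degree at most $\Delta\ge1$. Suppose that each vertex carries a closed interval, that the intervals of adjacent vertices intersect, and that no point lies in more than $\omega$ intervals. For $\eta\in(0,1)$, there is a random partition of the vertices into classes of size at most $(12\Delta/\eta)^{\omega^2}$ that cuts each edge with probability at most $\eta$.*

*Proof.* Let $d_\omega=2(3/\eta)^\omega$, $s_0=1$ and $s_\omega=2\Delta d_\omega s_{\omega-1}$. By induction on $\omega$, we construct such a partition with classes of size at most $s_\omega$, in which any two vertices of a class are within distance $d_\omega-2$ in $G$. For $\omega=0$ the graph is empty.

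For $\omega\ge1$, we may assume $G$ connected. Let $Q$ be a shortest path from a vertex with the smallest left endpoint to one with the largest right endpoint. Its intervals cover all the others, so the induction hypothesis applies to $G-Q$.

Independently, cut $Q$ into runs of $n=\lceil d_{\omega-1}/\eta\rceil$ vertices, with a uniform random offset. Merge each class of $G-Q$ adjacent to $Q$ with the run containing its first neighbor on $Q$. Two neighbors on $Q$ of the same class are within distance $d_{\omega-1}$ in $G$, hence also along $Q$. Each edge meeting $Q$ is therefore cut with probability at most $d_{\omega-1}/n\le\eta$.

Distances within a new class are at most $n+2d_{\omega-1}-3\le d_\omega-2$. Its size is at most $n(1+\Delta s_{\omega-1})\le s_\omega$. Finally, $s_\omega\le(12\Delta/\eta)^{\omega^2}$. $\square$

**Lemma 4.** *For $w=1,\dots,K$, let $\ell_w$ be affine and let $\chi_w\ge0$ be convex and polygonal, with a zero. Let $H$ be a compact interval. There is a random finite collection of weights $c_j\ge0$, summing to one, and of convex polygonal functions $\chi_{w,j}\ge0$, such that:*

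(i) *for each $j$, the functions $\chi_{w,j}$ have at most $(K/\varepsilon)^{CK^2}$ kinks in total, with $C$ absolute;*

(ii) *$\sum_j\min_w(c_j\ell_w+\chi_{w,j})\ge\min_w(\ell_w+\chi_w)$ on $H$;*

(iii) *$E\sum_j\chi_{w,j}(x)\le(1+10\varepsilon)\chi_w(x)$ for all $w$ and all $x\in\mathbb R$.*

*Proof.* Apply Lemma 2 to each $f_w=(1+\varepsilon)\chi_w$. Below, $v$ ranges over the cells of all groups, and $a(v)$ is the group of $v$. By (a), $T_v\ge\chi_{a(v)}$ on $J_v$. Let $\zeta$ be the largest integer power of two not exceeding $\varepsilon^3/(24K^2N)$.

**Step 1: requests.** For a cell $v$ and a group $w$, the set $\{x\in J_v\cap H:(1-\varepsilon)T_v(x)\le f_w(x)\}$ is a union of at most two compact intervals. Consider one of them, $I$, on which $T_v$ is not identically zero.

Let $\rho\in(0,1]$ be the maximum of $(1-\varepsilon)T_v/f_w$ over $I\cap\{f_w>0\}$. It is attained at some point $z$, because the ratio is constant on any affine piece of $f_w$ in $I$ that ends at a zero of $f_w$. The convex function $\rho f_w-(1-\varepsilon)T_v$ attains its minimum $0$ over $I$ at $z$. Hence some supporting line $L$ of $f_w$ at $z$ satisfies $\rho L\ge(1-\varepsilon)T_v$ on $I$.

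We call the line $\rho L$ a *request* of weight $\rho$, sent by $v$ to a chosen cell $u$ of group $w$ containing $z$. Each cell sends at most $2K$ requests.

By (a), $T_v(z)/T_u(z)\in[\rho,3\rho/2]$. By (c), a cell thus receives at most $2KN$ requests with weights in any interval $[r,2r]$. Call a request *heavy* if $\rho>\zeta$ and *light* otherwise. A cell receives at most $2KN\log_2(1/\zeta)$ heavy requests, and the light requests it receives have total weight at most $4KN\zeta$.

**Step 2: core lines.** For a cell $v$, consider the ratios $T_v(x)/|\ell_w(x)-\ell_{a(v)}(x)|$ over all $w$ and all $x\in J_v$ with a nonzero denominator. Call $v$ *special* if one of them lies in $[\zeta,1/\varepsilon]$. By (c), there are at most $2K^2N\lceil\log_2(1/(\varepsilon\zeta))\rceil$ special cells.

For any cell, let $\gamma_v\le\zeta$ be the supremum of those ratios that are below $\zeta$. By (c), at most $2K^2N$ cells have $\gamma_v$ in any given $(r,2r]$. Thus
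$$\sum_v\gamma_v\le4K^2N\zeta\le\varepsilon .$$

For any affine $L$, there are at most two supporting lines of $f_w$ whose maximum is at least $L$ on $H\cap\{f_w\ge L\}$. To find them, minimize $f_w-L$ on each of the at most two intervals forming this set. Choose such lines for every $w$ and for

- $L=\ell_a-\ell_w$, for every group $a$;
- $L=T_v+\ell_{a(v)}-\ell_w$, for every special cell $v$.

These are the *core lines* of group $w$. Attach each to a cell of group $w$ containing its contact point.

**Step 3: construction and proof of (i).** Form a graph on the cells. Join consecutive cells of each group, and join the sender and receiver of each heavy request. Adjacent cells intersect, and no point lies in more than $3K$ cells.

By Steps 1 and 2, there is an integer $\Delta$, at most polynomial in $K/\varepsilon$, that bounds the degree and also bounds the total number of core lines plus the number of heavy requests received by any one cell. Put
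$$b=\lceil4\Delta/\varepsilon^4\rceil,\qquad n_0=(2b+1)\Delta,\qquad\eta=\varepsilon/n_0^2 .$$
Lemma 3 gives a random partition into classes of size at most $s=(12\Delta/\eta)^{9K^2}$. Merge all classes carrying a core line into a single class $0$. Number the others $j\ge1$, adding an empty class if there is none. Choose $(c_j)_{j\ge1}$ summing to one, with $c_j\ge\varepsilon^{-1}\sum_{v\in\text{class }j}\gamma_v$.

For $j\ge0$, let $F_{w,j}$ be the maximum of $0$ and the requests sent from class $j$ to cells of group $w$. For $j=0$, include also the core lines of group $w$ in this maximum. Define
$$G_{w,j}=\frac{1+\varepsilon}{1-\varepsilon}F_{w,j}\quad(j\ge0),\qquad\chi_{w,j}=c_jG_{w,0}+G_{w,j}\quad(j\ge1).$$
For each $j$, these functions have at most $2K(\Delta+1)s+\Delta$ kinks in total. This proves (i).

**Step 4: proof of (ii).** Fix $x\in H$, and evaluate all functions at $x$. Among the cells containing $x$, let $v$ minimize $T_v+\ell_{a(v)}$. Write $a=a(v)$, $T=T_v\ge0$ and $d_w=\ell_w-\ell_a$. Then
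$$T+\ell_a\ge\min_w(\ell_w+\chi_w),\qquad T\le f_w+d_w\quad\text{for all }w.$$
It suffices to find weights $(\tau_j)_{j\ge1}$ summing to one such that, for all $w$ and $j$,
$$c_j(G_{w,0}+d_w)+G_{w,j}\ge\tau_jT. \tag{7}$$
Since $f_w\ge-d_w$, the core lines give $F_{w,0}\ge d_w^-$. Hence $G_{w,0}+d_w\ge\varepsilon|d_w|$.

If $v$ is special, the core lines give $F_{w,0}\ge T-d_w$, so (7) holds with $\tau_j=c_j$.

Otherwise, let $i$ be the class of $v$. Each $w$ falls into one of two cases.

- If $|d_w|\le\varepsilon T$, then $f_w\ge(1-\varepsilon)T$. A request sent by $v$ gives $G_{w,i}\ge(1+\varepsilon)T\ge T+|d_w|$.
- If $|d_w|>\varepsilon T$, then $T\le\gamma_v|d_w|$, because $v$ is not special.

If $i=0$, both cases give $G_{w,0}+d_w\ge T$, and we take $\tau_j=c_j$. If $i\ge1$, the first case gives $G_{w,i}\ge T$ and the second gives $c_i\varepsilon|d_w|\ge T$. We then take $\tau_j=1\{j=i\}$.

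**Step 5: proof of (iii).** Let $x$ lie in the cell $J_u$ of group $w$. We bound $\sum_{j\ge0}F_{w,j}(x)$ by treating three kinds of lines separately.

- By (b), the positive parts of the light requests sum to at most $4KN\zeta\,(2/\varepsilon)(3/\varepsilon)f_w(x)\le\varepsilon f_w(x)$.
- By (b), the positive parts of the heavy requests and core lines at cells $u'$ with $|u'-u|>b$ sum to at most $4\Delta\varepsilon^{-2}(1+\varepsilon)^{-b}f_w(x)\le\varepsilon f_w(x)$.
- At most $n_0$ lines remain, each at most $f_w(x)$ at $x$. They are attached to, or received by, the cells with $|u'-u|\le b$.

At most $n_0$ edges meet the cells in the last item. If none of these edges is cut, all the remaining lines enter the same $F_{w,j}$, and together they contribute at most $f_w(x)$. Their expected contribution is thus at most $(1+n_0^2\eta)f_w(x)=(1+\varepsilon)f_w(x)$. Altogether,
$$E\sum_{j\ge1}\chi_{w,j}(x)\le\frac{(1+\varepsilon)^2(1+3\varepsilon)}{1-\varepsilon}\chi_w(x)\le(1+10\varepsilon)\chi_w(x).\qquad\square$$

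**End of the proof of Point 4.** Let $k\ge(K/\varepsilon)^{CK^2}$, and let $\lambda\in(0,\infty)$ satisfy $\lambda\le S_k(\theta)$. Given any family, write $\phi_w=\ell_w+\chi_w$, where $\ell_w$ is a supporting line at $m_w$. The families $(c_j\ell_w+\chi_{w,j})_w$ of Lemma 4 satisfy (2). Sum these inequalities over $j$ and average over the random partition. Using $\chi_{w,j}\ge0$ outside $H$, we obtain
$$E\big[1_H(M)\min_w\phi_w(M)+1_{H^c}(M)\min_w\ell_w(M)\big]\le E\ell_W(Z_\lambda)+(1+10\varepsilon)E\chi_W(Z_\lambda).$$
Let $H\uparrow\mathbb R$. Since $E\ell_W(Z_\lambda)=E\phi_W(m_W)$, this is (4) with $a=1+10\varepsilon$. Replacing $\varepsilon$ by $\varepsilon/10$ and enlarging $C$ completes the proof. $\square$

### A.5 Proposition 1

In both examples $\theta=(1,0)$ and $EX=EY$, so we work with uncentered variables.

**Point 1.** Let $P(X=2^j)=7\cdot8^{-j-1}$ for $j\ge0$, so that $EX=7/6$ and $EX^2<\infty$. Let $W$ be uniform on $\{0,1\}$ and independent of $X$. Put $t_j=\frac95\,2^j$. Given $W=w$, let $Y$ be the unbiased random rounding of $X$ to its two neighbors in the grid $\{0\}\cup\{t_j:j\equiv w\bmod2\}$. Then $0\le Y\le4X$ and $E(Y\mid X,W)=X$. Thus Assumption 1 holds and $S(\theta)\ge1$.

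Let $c(t)=E(X-t)^+$, so that $c(2^j)=4^{-j}/6$ and $c(t_j)=4^{-j}/15$. Under any coupling, the functions $c_w(t)=E[(X-t)^+\mid W=w]$ have the form $c+(-1)^wh$. Here $|h|\le c$, and $h$ is affine on each $[2^j,2^{j+1}]$. Write $h(2^j)=(-1/4)^ju_j$. Then $(u_j)$ is bounded, and
$$c_w(t_j)=4^{-j}\Big(\frac1{15}-\frac{u_{j+1}-u_j}5\Big)\qquad(j\equiv w). \tag{8}$$

Let $\kappa=1/\lambda<1$ and $t^\kappa=\frac76+\kappa(t-\frac76)$. For $j\equiv w$, condition (5) for group $w$ at $t_j^\kappa$ reads
$$c_w(t_j^\kappa)\le\kappa\,4^{-j}/15. \tag{9}$$
Since $t_j^\kappa\le t_j$, (8) and (9) imply $u_{j+1}-u_j\ge(1-\kappa)/3$. This cannot hold for all $j$, so $S(\theta)=1$.

Now take $\kappa=1-1/(400k)$ and any $k$ thresholds. The right side of (5) is affine between consecutive points of the contracted grid, and its left side is convex. Up to the first grid point $0^\kappa<1$, (5) follows from equality of the conditional means. It therefore suffices to match these means and obtain (9) for $j$ in some set $\mathcal J$ of at most $4k$ indices.

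Let $u_j=\#\{i\in\mathcal J:i<j\}/(80k)\le1/20$, and let $h=0$ on $(-\infty,1]$. The slope of $h$ jumps at $2^j$ by at most $\frac9{16}8^{-j}\le P(X=2^j)$ in absolute value. Hence $c\pm h$ are convex, equal $7/6-t$ for $t\le1$, and vanish at $+\infty$. They thus define a coupling in $\Pi(\theta)$.

Since $t_j^\kappa>2^j$, the slope of $c_w$ on $[t_j^\kappa,t_j]$ is at most $2\cdot8^{-j-1}$ in absolute value. For $j\in\mathcal J$ and $w\equiv j$, (8) gives
$$4^jc_w(t_j^\kappa)\le\frac1{15}-\frac1{400k}+\frac9{20}(1-\kappa)\le\frac\kappa{15}.$$
By Lemma 1, $S_k(\theta)\ge1/\kappa\ge1+1/(400k)$.

**Point 2.** Let $x_i=(A+2)^i$ for $1\le i\le2K+3$. Take $K$ equally likely groups, coded by dummies. Let $I_w=\{x_{2w-1},\dots,x_{2w+3}\}$. Choose a law $\mu_w$ with support exactly $I_w\setminus\{x_{2w+1}\}$ and mean $\bar m_w\le x_{2w-1}+1$. In group $w$, let $Y$ have mean $\bar m_w$ and take the values $x_{2w-1}$ and $x_{2w+3}$.

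Let $\mathcal M$ be the set of averages of $K$ laws, the $w$-th being supported in $I_w$ with mean $\bar m_w$. For $v<K$, define $\mathcal M_v$ in the same way after adding $x_{2v+4}$ to $I_v$. Put $\mu^*=K^{-1}\sum_w\mu_w$.

By linear programming duality, $\mu^*$ maximizes $\int\psi\,d\mu$ over $\mathcal M$ if and only if there are affine functions $\ell_w\ge\psi$ on $I_w$, with equality on the support of $\mu_w$. The supports of $\mu_w$ and $\mu_{w+1}$ meet at $x_{2w+2}$, those of $\mu_w$ and $\mu_{w+2}$ meet at $x_{2w+3}$, and there are no other overlaps. The equalities are thus consistent exactly when
$$\ell_{w+1}(x)-\ell_w(x)=a_w(x-x_{2w+2}),\qquad a_w(x_{2w+3}-x_{2w+2})=a_{w+1}(x_{2w+4}-x_{2w+3}).$$
The inequalities at the points $x_{2w+1}$ then amount to $a_w\ge0$ for all $w<K$. Taking $a_1>0$ gives a non-affine $\psi$ that is maximized over $\mathcal M$ at $\mu^*$.

For $\mathcal M_v$ we also need $\ell_v\ge\ell_{v+1}$ at $x_{2v+4}$. This forces $a_v=0$, so all $a_w$ vanish and $\psi$ is affine.

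Work in the affine space of signed measures on the $x_i$ with the same mass and mean as $\mu^*$. We have shown that $\mu^*$ is a boundary point of $\mathcal M$ and an interior point of every $\mathcal M_v$. Choose $F_X\in\bigcap_v\mathcal M_v\setminus\mathcal M$. Assumption 1 holds with $\beta_0=0$ and $X$ independent of $(Y,W)$.

Each real number lies in at most three of the $3k+1$ intervals $(x_{2v-1},x_{2v+4})$, $v<K$. Any $k$ thresholds thus miss one of them, and the decomposition of $F_X$ in the corresponding $\mathcal M_v$ satisfies (5). Hence $S_k(\theta)\ge1$.

If $S(\theta)\ge1/A$, some coupling in $\Pi(\theta)$ would have $X\in[x_{2w-1}-A,\,Ax_{2w+3}]$ in group $w$. The only $x_i$ in this interval are those of $I_w$, which contradicts $F_X\notin\mathcal M$. $\square$

### A.6 Theorem 2

Necessity follows from Point 2 of Theorem 1. For sufficiency, let $m=0$ if $0\in\mathcal C$, and $m=1$ otherwise.

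**1. Excluding one point.** Fix $b\notin\mathcal C\cup\{0\}$. We construct $c>m$, $\eta\in(0,1)$ and a law $\gamma$ on $\mathbb R^p$, with bounded density and compact support, such that:

(i) for each $\beta\in\mathcal C$, there is a law $\gamma_\beta\le\gamma/\eta$ under which $x'\beta$ is at most $c$ and has mean $m$;

(ii) $x'b\notin[m,c]$ on the support of $\gamma$.

Suppose that $m=0$, and take $c=1$. For $\beta\in\mathcal C$, the segment $[0,\beta]$ does not contain $b$, so some $x$ satisfies $x'\beta<1<x'b$. Take $t>0$ with $-tx'\beta<1$. Mix the uniform laws on small balls around $x$ and $-tx$, with weights in the ratio $t:1$. This law has mean zero, satisfies (ii), and can serve as $\gamma_{\tilde\beta}$ for all $\tilde\beta$ near $\beta$. By compactness, finitely many such laws suffice, and we let $\gamma$ be their average.

Suppose that $m=1$. For $\beta\in\mathcal C$, some $x$ satisfies $x'\beta=1\ne x'b$, and $x/(x'\tilde\beta)$ does the same for $\tilde\beta$ near $\beta$. By compactness, there are $h>0$ and uniformly bounded points $x_\beta$ with $x_\beta'\beta=1$ and $|x_\beta'b-1|\ge3h$. Take $c=1+h$. Let $\gamma$ be uniform on the part of a large ball where $|x'b-1|\ge2h$. Let $\gamma_\beta$ be uniform on a ball of fixed small radius around $x_\beta$.

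In both cases, after decreasing $\eta$, we have $x'\beta\notin[m-\eta,c]$ on the support of $\gamma$ for all $\beta$ in an open ball $B\ni b$ that is bounded away from $0$.

**2. The distribution.** A sequence $(B_j)_{j\ge1}$ of such balls covers $\mathbb R^p\setminus(\mathcal C\cup\{0\})$. Let $(c_j,\eta_j,\gamma_j)$ be the associated objects. Choose recursively $0<a_j\le2^{-j-1}$ such that
$$\sum_{i>j}a_i\le\xi_j/3,\qquad\text{where }\xi_j=\frac{a_j\eta_j^2}{c_j-m+\eta_j}.$$

Let $F_X$ be a mixture whose component $j\ge1$ has weight $a_j$ and is the image of $\gamma_j$ under $x\mapsto s_jx$. Component $0$ has the remaining weight and is uniform on a unit ball, whose center is chosen last so that $EX=0$. Choose recursively $s_j>0$ so small that:

- component $j$ lies in the unit ball around the origin, and $s_jc_j\le1$;
- for all $\beta\in B_j$, components $0,\dots,j-1$ together give mass at most $\xi_j/3$ to the slab $\{x:m-\eta_j\le x'\beta/s_j\le c_j\}$.

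This is possible because these components have bounded densities and supports, and the bound for component $0$ does not depend on its center. Then $\|X\|\le2$. For $\beta\in B_j$, component $j$ gives no mass to the slab, so the slab has probability at most $2\xi_j/3$.

Let $P(W=j)=a_j\eta_j$ for $j\ge1$, and let $W=0$ otherwise. Put $A=2+2\max_{\mathcal C}\|\beta\|$. Given $W=j\ge1$, let $Y\in\{-A,s_jc_j\}$ have mean $s_jm$. Given $W=0$, let $Y\in\{-A,A\}$ have the mean that makes $EY=0$. This mean lies in $[-1,0]$.

**3. $\Theta=\mathcal C\times\{0\}$.** Let $(\beta,\delta)\in\Theta$. Since $Y$ and $X$ are bounded and $W$ is not, $\delta=0$. Given $W=j\ge1$, the variable $X'\beta/s_j$ is then at most $c_j$ and has mean $m$. By Markov's inequality, the $j$-th slab has probability at least $\xi_j$. So $\beta$ lies in no $B_j$. If $m=1$, the mean condition also excludes $\beta=0$. Hence $\beta\in\mathcal C$.

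Conversely, let $\beta\in\mathcal C$. By (i), we can couple $W$ and $X$ so that $X/s_j$ has law $\gamma_{j,\beta}$ given $W=j\ge1$, assigning the rest of $F_X$ to $W=0$. In every group, $X'\beta$ lies between the two values of $Y$ and has the same mean as $Y$. For group $0$, the equality of means follows from $EX'\beta=EY=0$. Unbiased rounding of $X'\beta$ to these two values gives a coupling with $E(Y\mid X,W)=X'\beta$. Since $\mathcal C$ is nonempty, this also shows that Assumption 1 holds. $\square$

### A.7 Proposition 2

Conditioning (1) on $X_c$ determines $f$ from $\theta$. If $\theta$ is in the identified set, Theorem 1 applied to the conditional distributions gives $S^x(\theta)\ge1$ for almost all $x$.

Conversely, consider the pairs $(x,\pi)$ such that $\pi$ couples $F_{Y,W|X_c=x}$ and $F_{X|X_c=x}$ and satisfies
$$E_\pi\big[(Y-f(x)-X'\beta-W'\delta)\,1\{(X,W)\in Q\}\big]=0$$
for all boxes $Q$ with rational corners. These pairs form a Borel set, whose section at almost every $x$ is nonempty by Theorem 1. By the Jankov–von Neumann theorem (Kechris, 1995, Theorem 18.1), a Borel subset of a product of Polish spaces has a universally measurable selection on its projection. Integrating this selection against $F_{X_c}$ gives a joint distribution that satisfies (1) at $\theta$ and matches both datasets. $\square$
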